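# Rigidity of Bayes-Optimal Subgraph Encoding for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph encoders predict a link by running a graph neural network on the distance-labeled enclosing subgraph of a node pair. Existing theory describes which pairs they distinguish. In this work, we ask on which random networks they are Bayes-optimal. We consider exchangeable laws of full support on $n$ nodes, with finitely many node attributes and link types. We prove that if a one-hop encoder of any depth is optimal, then one layer suffices for every pair whose enclosing subgraph has at most $n/2+1$ nodes. Only stars, shared-partner motifs and four-cliques contribute to the score of such a pair. For exponential random graph models of bounded order on sufficiently many nodes, we determine exactly which encoders are optimal. For these models, distance labels beyond adjacency never save a layer, and $h$ hops never require more than $h$ layers. Without bounded order, no depth bound holds at two hops. We also prove two results on approximate optimality: one for the AUC in sparse networks with uniformly integrable degrees, and one for analytic encoders that uniformly approximate the Bayes score in the dense scaling.

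## Introduction

Subgraph encoding is a standard approach to link prediction (Zhang and Chen 2018; Li et al. 2020; Zhang et al. 2021). It extracts the $h$-hop neighborhood of a node pair, labels each node by its distances to the pair, and applies $L$ layers of a graph neural network (GNN). Fang et al. (2026) unify the common labelings through a distance bound $D$ and ask how $h$, $D$ and $L$ should be balanced. Their model, BS-SubGNN, performs well with one hop, adjacency labels, and pooling over the three spheres around the pair.

The available theory does not determine this balance. It shows that encoders approximate certain heuristics and separate certain pairs, and from that viewpoint additional layers keep adding power. A predictor, however, only needs to separate pairs whose link probabilities differ. We therefore ask for which network laws an encoder is optimal, and how large it then has to be.

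Our starting point is that the Bayes score is the change in log-likelihood caused by adding a link. Consequently, a motif that affects the score through one of its links affects it through all of them, and the encoder must count it from each link. Once the two ends of a link are marked, message passing can count the rest of the motif only if that rest is a forest. This suggests that *every link of the motif must meet every cycle*, which leaves very few motifs.

Our contributions make this principle precise.

- **One hop.** For any exchangeable law of full support, an optimal one-hop encoder reduces to one layer on all pairs whose enclosing subgraph has at most $n/2+1$ nodes. In undirected networks without attributes, the surviving statistics are degrees, the two shared-partner statistics of social network analysis, and the four-clique count (Theorem 1).
- **Any number of hops.** For laws of bounded order and large $n$, we give a necessary and sufficient condition on $(h,D,L)$ for optimality (Theorem 2). The resulting depth bound fails without the order assumption (Theorem 3).
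- **Approximate optimality.** In sparse networks with uniformly integrable degrees, two layers attain the optimal AUC asymptotically whenever any one-hop method does (Theorem 4). In the dense scaling, a law whose score is uniformly approximated by an analytic encoder depends, to leading order, only on the motifs of Theorem 2 (Theorem 5).

All proofs are given in the Appendix.

## Preliminaries

A *network* is a simple graph whose nodes carry attributes and whose links carry types, both from fixed finite sets. A type is read from one end of the link, and a fixed involution gives its reading from the other end. This covers attributed, directed and signed networks. A network is *plain* if there is one attribute and one type. Distances and cycles refer to the underlying graph.

A *motif* is a network with at least one link and no isolated node. We write $\mathrm{sub}(F,H)$ for the number of subnetworks of $H$, not necessarily induced, that are isomorphic to $F$. We write $\hom(F,H)$ for the number of homomorphisms from $F$ to $H$. Both notions respect attributes and types.

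**Definition 1 (Law and Bayes score).** A *law* is a strictly positive distribution $P$ on networks with $n$ nodes that is invariant under relabeling. Its *energy* is $f(H)=\log P(H)-\log P(H^\circ)$, where $H^\circ$ is $H$ without links. An *input* is a triple $(H,u,v)$ with $u\ne v$ unlinked. Its *Bayes score* for a type $\tau$ is
$$s(H,u,v)=f(H+uv)-f(H),$$
where the added link has type $\tau$.

Suppose that $H$ is obtained from a random network $G$ by keeping each link independently with probability $\rho$, and that $P$ is the law of $H$. For every $G$ containing $H+uv$, the probability of observing $H$ is $(1-\rho)/\rho$ times that of observing $H+uv$. Hence
$$\Pr(uv\text{ is a hidden link of type }\tau\mid H)=\frac{1-\rho}{\rho}\,e^{s(H,u,v)}.\tag{1}$$
Every law arises in this way for $\rho$ close enough to $1$, since thinning is a linear map that tends to the identity. The score is also the log-odds of a link given the rest of the network.

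**Definition 2 (Encoder).** Let $1\le h\le\infty$, $2\le D\le\infty$ and $0\le L\le\infty$. The *enclosing subgraph* of an input is induced by the nodes within distance $h$ of $\{u,v\}$. For $h=\infty$ it is all of $H$. The initial color of a node records:

- its attribute;
- its distances to $u$ and $v$ in this subgraph, truncated at $D$;
- the types of its links to $u$ and $v$, if any.

In each round, the color of a node is extended by the multiset of pairs (link type, color) of its neighbors. The *$(h,D,L)$-code* is the multiset of colors after $L$ rounds, or the sequence of all these multisets if $L=\infty$. The $(h,D,L)$-encoder is *optimal* for $P$ if the Bayes score for each type is a function of the code.

An $L$-layer 1-WL GNN with pooling outputs a function of the code, and on a finite set of inputs it can realize any such function (Xu et al. 2018). Optimality thus means that some GNN with these hyperparameters outputs the posterior (1). The 0-1 labeling is weaker than $D=2$ and recovers it after one layer, so we do not treat it separately.

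**Definition 3 (Admissible motif).** A motif $F$ is *admissible* if $F-\{a,b\}$ is a forest for every link $ab$. It is *$(h,L)$-admissible* if, in addition, for every link $ab$:

1. every node is within distance $h$ of $\{a,b\}$, which is no condition when $h=\infty$;
2. every tree of $F-\{a,b\}$ has diameter at most $2L$.

## Characterization of Optimal Subgraph Encoding

In this section, we list the admissible motifs and show how they govern optimality. A *book* consists of two spine nodes and $m\ge1$ common neighbors, with or without a link between the spine nodes. Thus it is $K_{2,m}$ or $K_{1,1,m}$.

**Lemma 1.** *A motif is admissible if and only if its underlying graph is one of the following: a forest; a cycle, possibly with leaves attached; a book, possibly with leaves attached to its spine nodes; or $K_4$.*

### Sufficiency of One Layer ($h=1$)

The first theorem places no restriction on the order of the interactions in the law.

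**Theorem 1.** *Let $P$ be a law on $n$ nodes with energy $f$.*

1. *Suppose that some $(1,D,L)$-encoder is optimal. Then $f=\sum_F\theta_F\,\mathrm{sub}(F,\cdot)$, and every motif with $\theta_F\neq0$ and at most $n/2+1$ nodes is a star, a book or $K_4$. On all inputs whose enclosing subgraph has at most $n/2+1$ nodes, the Bayes score is a function of the $(1,2,1)$-code.*
2. *If $f$ is a linear combination of counts of stars, books and $K_4$, with any attributes and types, then the $(1,2,1)$-encoder is optimal.*

Some size restriction on the motifs is needed, since the indicator of $H=K_n$ is an energy with an optimal one-hop encoder.

In plain networks, let $d_x$ be the degree of $x$ and $c_{xy}$ the number of common neighbors of $x$ and $y$. Up to a constant, the energies in part 2 are
$$f(H)=\sum_x\varphi(d_x)+\sum_{\{x,y\}}\psi(c_{xy})+\sum_{xy\in E(H)}\chi(c_{xy})+\kappa\,\mathrm{sub}(K_4,H),$$
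where $\varphi,\psi,\chi$ are arbitrary sequences. Write $g'(j)=g(j+1)-g(j)$, let $N(x)$ be the neighborhood of $x$, and put $C=N(u)\cap N(v)$. On the inputs covered by part 1, every optimal one-hop encoder therefore computes a score of the form
$$
\begin{aligned}
s={}&\varphi'(d_u)+\varphi'(d_v)+\chi(|C|)+\sum_{x\in N(u)}\psi'(c_{xv})+\sum_{x\in N(v)}\psi'(c_{xu})\\
&+\sum_{x\in C}\big[\chi'(c_{xu})+\chi'(c_{xv})\big]+\kappa\,|E(H[C])|.
\end{aligned}\tag{2}
$$

This is one layer of sum aggregation followed by sum pooling over the three spheres of Fang et al. (2026). Special cases include the degree and common-neighbor scores, the number of length-three paths (cf. Kovács et al. 2019), and the number of links among common neighbors (Cannistraci, Alanis-Lobato, and Ravasi 2013).

### Proper Hop Number, Distance Bound and Depth

A law has *order $k$* if its energy is a linear combination of counts of motifs with at most $k$ nodes. These are the usual exponential random graph models. For $n\ge k$, the energy has a unique expansion
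$$f=\sum_{|V(F)|\le k}\beta_F\hom(F,\cdot).\tag{3}$$

**Theorem 2.** *For every $k$ there is $n_0$, depending only on $k$ and the sets of attributes and types, with the following property. For every law of order $k$ on $n\ge n_0$ nodes and all $h,D,L$, the $(h,D,L)$-encoder is optimal if and only if every motif with $\beta_F\ne0$ is $(h,L)$-admissible.*

The criterion does not involve $D$. For these laws, exact distances therefore never save a layer over adjacency labels. Moreover, if (3) contains a motif outside Lemma 1, no encoder is optimal, even one of unlimited depth on the whole network.

**Corollary 1.** *Under the assumptions of Theorem 2, let $h<\infty$. If some $(h,D,L)$-encoder is optimal, then the $(h,2,h)$-encoder is optimal. For the energy $\hom(C_{2h+2},\cdot)$, the $(h,2,h)$-encoder is optimal and no encoder with fewer than $h$ layers is.*

For comparison, Fang et al. (2026) allow $3h+2-D$ layers to recover all distances in the enclosing subgraph. Corollary 1 shows that, for laws of bounded order, an optimal encoder never needs to recover them.

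### Failure of the Depth Bound ($h=2$)

It is natural to hope that the order assumption can be removed, as it was for one hop. This is not possible.

**Theorem 3.** *For every $L\ge1$ and $n\ge2L+7$, there is a law on plain networks with $n$ nodes for which the $(2,2,\infty)$-encoder is optimal, but no encoder with $L$ layers is optimal, whatever its $h$ and $D$.*

## Approximate Optimality in Large Networks

The preceding results concern exact optimality. In this section, we allow a vanishing error and consider plain networks.

### Sparse Networks

Here we drop positivity and exchangeability. Let $G_n$ be any random network on $n$ nodes, and obtain $H$ by keeping each link independently with a fixed probability $\rho\in(0,1)$. A *comparison* consists of a hidden link and a non-link of $G_n$. The AUC of a predictor is the expected number of comparisons that it orders correctly, with ties counting one half, divided by the expected number of comparisons.

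**Theorem 4.** *Assume that $\mathbb E|E(G_n)|=\Omega(n)$ and that the degree of a uniformly random node is uniformly integrable. Fix $h<\infty$. Suppose that some predictors depending only on the isomorphism type of the $h$-hop enclosing subgraph, with its targets marked, have AUC within $o(1)$ of the best possible.*

1. *For each fixed $\ell\ge2h+3$, the expected number of links of $G_n$ on $\ell$-cycles is $o(n)$.*
2. *If $h=1$, some functions of the $(1,2,2)$-code also have AUC within $o(1)$ of the best possible.*

The degree assumption allows power laws with exponent greater than two. Part 1 also limits the use of small $h$. For example, a positive density of links on five-cycles forces a constant AUC gap for every one-hop method.

### Dense Networks

A *smooth encoder* acts on the nodes $x\notin\{u,v\}$ of the whole network, with adjacency matrix $A$. It starts from the one-hot vector $z^0(x)$ of $\lambda(x)=(A_{ux},A_{vx})$ and computes
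$$z^{l+1}(x)=U_l\Big(z^l(x),\frac1n\sum_yA_{xy}z^l(y)\Big),\qquad\Phi=R\Big(\frac1n\sum_yz^L(y)\Big).$$
The sums exclude $u$ and $v$. The depth $L$ is finite, and $U_l$ and $R$ are real-analytic and independent of $n$. Perceptrons with $\tanh$ activations are an example.

**Theorem 5.** *Let $P_n$ be laws on plain networks whose Bayes scores differ from a fixed smooth encoder by $o(1)$, uniformly over inputs. Let $H_n,H_n'$ be networks on $n$ nodes such that*
$$\hom(F,H_n)-\hom(F,H_n')=o(n^{|V(F)|})$$
*for every admissible $F$. Then $\log P_n(H_n)-\log P_n(H_n')=o(n^2)$.*

No bound on the order of $P_n$ is assumed. Thus, for smooth encoders of any depth, the four families of Lemma 1 determine the likelihood to leading order.

## Related Work

In this section, we review the closest results and identify the ideas that we borrow.

### Subgraph Encoding Methods

Zhang and Chen (2018) approximate decaying heuristics from enclosing subgraphs. Li et al. (2020), Zhang et al. (2021), Lachi et al. (2025) and Fang et al. (2026) study the distinguishing power of labeled encoders. Statistical guarantees are known in particular models, including node classification in sparse contextual block models (Baranwal, Fountoulakis, and Jagannath 2023) and link prediction in graphons (Chung, Saberi, and Austern 2024).

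Wang et al. (2025) show that counting motifs rooted at links suffices to express the score of a Gaussian graph diffusion model. They explicitly leave necessity unproved. Our results give necessary conditions in the setting of hidden links. We know of no earlier characterization of the laws for which a subgraph encoder is optimal.

### Dependence Models for Networks

Frank and Strauss (1986) showed that Markov dependence between links yields star and triangle statistics. These are exactly the $(h,0)$-admissible motifs. Pattison and Robins (2002) and Pattison and Snijders (2013) developed dependence assumptions based on observed neighborhoods. Our Lemma 2 is a Hammersley–Clifford argument of that kind (Besag 1974), and we do not claim it as new.

Snijders et al. (2006) introduced books as statistics, under the names $k$-twopaths and $k$-triangles. Theorem 1 derives them, together with stars and $K_4$, from a requirement on the predictor.

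### Homomorphism Counts

The connection between color refinement and tree counts is due to Dvořák (2010) and Dell, Grohe, and Rattan (2018). Zhang et al. (2024) extend it to many GNN architectures. Double covers are a classical obstruction to local computation (Angluin 1980). Isolating one term of a combination by graph products is also standard (Curticapean, Dell, and Marx 2017; Seppelt 2024). Lemma 3 adapts these ideas to our setting.

## Conclusion

In this paper, we showed that Bayes optimality strongly restricts what a subgraph encoder can use. For laws of full support, one hop reduces to one layer on enclosing subgraphs with at most $n/2+1$ nodes. For laws of bounded order on sufficiently many nodes, the hop number and depth can be read from the motifs, and the distance bound is irrelevant.

These results concern the information in the code and do not address training. They also allow deeper encoders to help when no encoder is optimal. We have not made $n_0$ explicit, and we have not classified the laws of unbounded order for $h\ge2$.

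## Appendix

Throughout, we use that $\hom(F,\cdot)$ is a positive multiple of $\mathrm{sub}(F,\cdot)$ plus a combination of counts of proper quotients of $F$, which have fewer nodes. Subnetwork counts are linearly independent: evaluate a vanishing combination on a minimal member. Hence homomorphism counts are linearly independent too, and (3) follows.

### Proof of Lemma 1

Admissibility says that every link shares a node with every cycle. All the listed graphs have this property. Conversely, let $F$ be admissible and not a forest.

If $F$ has exactly one cycle, every node off that cycle has all its neighbors on it. It has only one such neighbor, since two would create another cycle. Thus $F$ is a cycle with leaves.

Suppose that $F$ has two distinct cycles. They share at least two nodes, since otherwise a link of one would miss the other. Hence some nodes $x,y$ are joined by three internally disjoint paths. Each path has at most one inner node, since a link between inner nodes would miss the cycle formed by the other two paths.

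Let $Z=N(x)\cap N(y)$. Either $|Z|\ge3$, or $|Z|=2$ and $xy$ is a link. In both cases, for each $z\in Z$ there is a cycle within $\{x,y\}\cup Z$ that avoids $z$. A node outside $\{x,y\}\cup Z$ can therefore be adjacent only to $x$ or $y$. It is not adjacent to both, so it is a leaf.

If $Z$ contains no link, $F$ is a book with leaves. Otherwise let $zz'$ be a link in $Z$. A third node $z''\in Z$ would give a link $yz''$ missing the triangle $xzz'$. So $|Z|=2$, and the four nodes form $K_4$. A link to a leaf would miss the opposite triangle, so $F=K_4$. ∎

### The Hop Condition

**Lemma 2.** *Let $h<\infty$, and suppose that the Bayes score depends only on the $h$-hop enclosing subgraph. Then $f=\sum_F\theta_F\,\mathrm{sub}(F,\cdot)$ with unique coefficients. Every motif with $\theta_F\ne0$ satisfies condition 1 of Definition 3 for all its links.*

*Proof.* Adding the links of $H$ one at a time shows that $f(H)$ does not depend on the attributes of isolated nodes. Möbius inversion over sets of links then gives the expansion, with
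$$\theta_F=\sum_{S\subseteq E(F)}(-1)^{|E(F)\setminus S|}f(S).$$
Here $S$ is regarded as a network on $n$ nodes.

Suppose that a node $z$ is at distance greater than $h$ from a link $ab$ in $F$, and let $g$ be a link at $z$. In any subnetwork of $F-ab$, toggling $g$ leaves the enclosing subgraph of $(a,b)$ unchanged. For every $S\subseteq E(F)\setminus\{ab,g\}$, we therefore have
$$f(S+ab+g)-f(S+g)-f(S+ab)+f(S)=0.$$
The formula for $\theta_F$ is a signed sum of these expressions, so $\theta_F=0$. ∎

In this expansion, $s(H,u,v)$ is the sum of $\theta_{F'}$ over the motifs $F'\subseteq H+uv$ that contain $uv$.

### Proof of Theorem 1

**Part 2.** Let $F$ be a star, a book or $K_4$. Every copy of $F$ through $uv$ lies in the one-hop enclosing subgraph together with $uv$. To count these copies, sum over the ordered links $(a,b)$ of $F$ mapped to $(u,v)$, count injective extensions, and divide by the number of automorphisms.

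The graph $F-\{a,b\}$ is either linkless or a star. In the first case, the number of extensions is determined by the number of nodes of each initial color. In the second, fix the image $x$ of the center. The leaves must go to distinct non-target neighbors of $x$, subject to conditions on initial colors and link types. The number of choices is determined by the color of $x$ after one round. Summing over $x$ proves part 2.

**Part 1.** By Lemma 2, a motif with nonzero coefficient has no node that is nonadjacent to both ends of a link. Nonadjacency is therefore transitive, and the motif is complete multipartite. By Lemma 1, the admissible complete multipartite graphs are stars, books and $K_4$.

Suppose that some inadmissible motif with at most $n/2+1$ nodes has a nonzero coefficient. Choose such an $F$ with the fewest links. Choose a link $ab$ such that $Y=F-\{a,b\}$ has a cycle, and a link $g=pq$ on that cycle.

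Construct $H_0$ from unlinked copies $u,v$ of $a,b$ and two disjoint copies of $Y$. Attach each copy to $u,v$ as $Y$ is attached to $a,b$. Obtain $H_1$ by replacing the links $p_0q_0,p_1q_1$ with $p_0q_1,p_1q_0$, keeping their type. Both networks have $2|V(F)|-2\le n$ nodes, and we pad them identically with isolated nodes.

The two inputs have the same code for all $D$ and $L$. Indeed, paths to the targets project to $F-ab$ and lift from it, so the initial colors agree. By induction, both copies of any node of $Y$ receive the same color in both networks in every round, and the target colors agree as well.

Now compare the scores for the type of $ab$. Only complete multipartite motifs $F'\subseteq H_i+uv$ containing $uv$ contribute. Those for which $F'-\{u,v\}$ is linkless occur in both networks and cancel.

For the others, $F'-\{u,v\}$ is connected and has diameter at most two. The two copies of a node of $Y$ are nonadjacent and have no common non-target neighbor. Thus $F'$ projects isomorphically onto a subnetwork $F''\subseteq F$.

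Each such $F''$ has two lifts in $H_0+uv$. It also has two lifts in $H_1+uv$, unless $g$ lies on a cycle of $F''-\{a,b\}$, in which case it has none. In the latter case $F''$ is inadmissible, so by minimality $\theta_{F''}=0$ unless $F''=F$. Hence
$$s(H_0,u,v)-s(H_1,u,v)=2\theta_F\ne0,$$
which contradicts optimality.

Finally, every motif contributing to the score of an input has all its nodes in the enclosing subgraph. If that subgraph has at most $n/2+1$ nodes, only stars, books and $K_4$ contribute, and the counting argument of part 2 applies. ∎

### Invariant Combinations of Homomorphism Counts

For networks with colored nodes, write $X\equiv_LX'$ if $L$ rounds of refinement give the same multiset of colors. For $L=\infty$, require this in every round.

**Lemma 3.** *Let $\sum_Y\alpha_Y\hom(Y,\cdot)$ be a finite combination, over nonisomorphic colored networks, that is invariant under $\equiv_L$. If $\alpha_Y\ne0$, then $Y$ is a forest whose trees have diameter at most $2L$.*

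*Proof.* Let $X\times Z$ have as nodes the pairs $(x,z)$ of equal color. Two pairs are joined by a link of type $\tau$ when both coordinates are. Then
$$\hom(Y,X\times Z)=\hom(Y,X)\hom(Y,Z).$$
By induction, the color of $(x,z)$ after $j$ rounds is determined by $z$ and the color of $x$ after $j$ rounds. So $X\equiv_LX'$ implies $X\times Z\equiv_LX'\times Z$. For all $Z$, it follows that
$$\sum_Y\alpha_Y\big[\hom(Y,X)-\hom(Y,X')\big]\hom(Y,Z)=0.$$
By linear independence, $\hom(Y,\cdot)$ is itself invariant whenever $\alpha_Y\ne0$.

Suppose that $Y$ violates the conclusion. We construct $X\equiv_LX'$ such that every component $Y_i$ of $Y$ satisfies $\hom(Y_i,X)>0$ and $\hom(Y_i,X)\ge\hom(Y_i,X')$, with strict inequality for some $i$. Multiplying over components then contradicts invariance.

*Case 1: $Y$ has a cycle.* Let $X=Y\sqcup Y$, and obtain $X'$ by crossing the two copies of a link on the cycle, as in the proof of Theorem 1. Then $X\equiv_\infty X'$. Each homomorphism $Y_i\to Y$ has exactly two lifts to $X$ and at most two to $X'$. The inclusion of the component containing the cycle has no lift to $X'$.

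*Case 2: $Y$ is a forest containing a path $p_0\cdots p_{2L+1}$.* If $L=0$, take $X=Y$ and let $X'$ be $Y$ without links. Otherwise let $g=p_0p_1$ and $g'=p_{2L}p_{2L+1}$, and put
$$X=Y\sqcup(Y-g-g'),\qquad X'=(Y-g)\sqcup(Y-g').$$
A link can affect the color of a node after $L$ rounds only if one of its ends is within distance $L-1$ of that node. The links $g,g'$ are at distance $2L-1$, so no node is affected by both. Hence $X\equiv_LX'$.

By inclusion–exclusion, $\hom(Y_i,X)-\hom(Y_i,X')$ counts the homomorphisms $Y_i\to Y$ that use both $g$ and $g'$. This number is nonnegative, and it is positive for the component containing the path. ∎

### Proof of Theorem 2

Fix the type $\tau$ and the attributes of $u,v$. An input is then described by $X=H-\{u,v\}$, where each node is colored by its attribute and by the types, or absence, of its links to the targets. Formula (3) defines a score $s_f(X)$ for $X$ of any size.

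The difference $\hom(F,H+uv)-\hom(F,H)$ counts the homomorphisms that use $uv$. Partition them by the preimages $A$ of $u$ and $B$ of $v$, and by the colors of the images of the remaining nodes. This gives
$$s_f(X)=\sum_Y\alpha_Y\hom(Y,X).\tag{4}$$
Each $Y$ is a colored version of some $F-A-B$, where at least one link joins $A$ to $B$. Its colors must provide the links to the targets that $F$ requires. Each compatible choice of $A$, $B$ and colors contributes $\beta_F$.

**Sufficiency.** Let $F$ be $(h,L)$-admissible. Every homomorphism using $uv$ maps all nodes into the enclosing subgraph, so we may restrict $X$ to that subgraph. Each $F-A-B$ is a subforest of some $F-\{a,b\}$, so its trees have radius at most $L$.

Root each tree at a center. By induction on the radius, the number of homomorphisms sending the root to $x$ is determined by the color of $x$ after $L$ rounds. Summing over $x$ and multiplying over the trees shows that the code determines the contribution of $F$.

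**Necessity, step 1: removing the distance labels.** Put $L'=L$ if $L<k$, and $L'=\infty$ otherwise. We show that, for $n\ge n_0$, optimality makes $s_f$ invariant under $\equiv_{L'}$.

For $t\ge1$, form $X^{+t}$ by adding $t$ new nodes with a fixed attribute. Link each of them, with a fixed type, to $u$, $v$ and all nodes of $X$. All distances to the targets are now at most two, so the distance labels are determined by adjacency. The enclosing subgraph contains all of $X$ if $h\ge2$. If $h=1$, it omits a union of initial color classes, an operation that preserves $\equiv_{L'}$.

Suppose that $X\equiv_{L'}X'$. The targets and the new nodes are adjacent to entire initial color classes. By induction on $j\le L$, their colors after $j$ rounds therefore agree in the two inputs. In the same induction, the color of each remaining node is the same function of its round-$j$ color in $X$ or $X'$.

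The two codes thus agree, also after padding with isolated nodes. Padding does not change motif counts, so optimality gives
$$s_f(X^{+t})=s_f(X'^{+t})\tag{5}$$
whenever $|V(X)|+t+2\le n$.

The equations (5) are linear in the finitely many coefficients $\beta_F$ and do not depend on $h$ or $D$. For each of the finitely many choices of $L'$, $\tau$ and target attributes, finitely many of these equations imply all the others. Choose $n_0\ge k$ large enough to accommodate them.

Then (5) holds for all $X\equiv_{L'}X'$ and all $t\ge1$. Both sides are polynomials in $t$, so it also holds at $t=0$.

**Necessity, step 2: isolating a motif.** Optimality is a linear condition on the energy. By sufficiency, we may subtract all $(h,L)$-admissible terms from (3). Suppose that some terms remain, and let $r$ be the largest number of nodes among their motifs.

For a remaining motif with $r$ nodes, $\theta_F$ is a positive multiple of $\beta_F$. By Lemma 2, it satisfies the hop condition whenever $h<\infty$. Among these motifs choose $F$ with the fewest links. For some link $ab$, the graph $F-\{a,b\}$ has a cycle or a tree of diameter greater than $2L$. If $L\ge k$, it must have a cycle.

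Take the target attributes and $\tau$ from $ab$. Let $Y=F-\{a,b\}$, colored by its actual links to $a$ and $b$ and its attributes. Since $Y$ has $r-2$ nodes, any contribution to $\alpha_Y$ in (4) comes from a motif $F'$ with $r$ nodes and singleton sets $A,B$.

Compatibility of the colors makes $F'$ isomorphic to a spanning subnetwork of $F$. By minimality, $F'\cong F$. Thus $\alpha_Y$ is a positive integer multiple of $\beta_F$. This contradicts step 1 and Lemma 3. ∎

### Proof of Corollary 1

Let $F$ be $(h,\infty)$-admissible. It is connected. We check that the trees of $F-\{a,b\}$ have diameter at most $2h$, using Lemma 1.

- If $F$ is a tree, the hop condition at an end link of a longest path bounds its diameter by $h+1\le2h$.
- If $F$ is a book with leaves or $K_4$, the remaining trees are stars or single nodes.
- If $F=C_\ell$, the hop condition is equivalent to $\ell\le2h+2$. The remaining path has diameter $\ell-3\le2h-1$.
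- If $F$ is an $\ell$-cycle with at least one leaf, that leaf is at distance $\lfloor(\ell-1)/2\rfloor+1$ from an opposite link. Hence $\ell\le2h$. Each remaining tree is a path on at most $\ell-1$ nodes with leaves attached, so its diameter is at most $\ell$.

For $C_{2h+2}$, the remaining path has diameter $2h-1>2(h-1)$. Both assertions now follow from Theorem 2. ∎

### Proof of Theorem 3

Put $m=L+2$ and $q=m+3$. Call a set $K$ of $q$ nodes *special* if it is a clique and the links leaving it form one path with $2m$ links and both ends in $K$. Let $f(H)$ be the number of special sets, and let $P\propto e^f$.

**Two hops suffice.** Adding $uv$ affects only sets containing $u$ or $v$. In either $H$ or $H+uv$, a special set containing $u$ must equal
$$K(u)=\{u\}\cup\{x\in N(u):c_{ux}\ge q-2\}.$$
Indeed, a neighbor of $u$ outside the set has at most one common neighbor with $u$ inside it and at most one outside it, while $q-2>2$.

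The set $K(u)$ is a union of color classes after one round. All links meeting it lie in the two-hop enclosing subgraph, apart possibly from $uv$. The targets have unique colors, so the code also determines refinement after $uv$ is added.

Consequently, the $(2,2,\infty)$-code determines whether $K(u)$ is a $q$-clique. It also determines refinement in the graph $J$ of links leaving $K(u)$. This decides whether $J$ is the required path, which holds exactly when:

- $J$ has $2m$ links and maximum degree at most two;
- exactly two nodes have degree one, and both lie in $K(u)$;
- every nonisolated node of $J$ is connected to one of those two nodes.

The same applies to $v$, and the code determines whether $K(u)=K(v)$. Hence it determines the score.

**$L$ layers do not suffice.** Let $H$ consist of a $q$-clique $K$ with $uv$ removed, together with an alternating path through the $m+1$ nodes of $K\setminus\{u,v\}$ and $m$ outside nodes. Obtain $H'$ by replacing this path with an alternating path of $2m-4$ links and a disjoint alternating four-cycle, on the same nodes. Each network has $2L+7$ nodes, and we pad them to $n$. Their scores are $1$ and $0$, respectively.

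For $h=1$, the enclosing subgraphs are isomorphic. For $h\ge2$, the nodes of $K\setminus\{u,v\}$ have distances $(1,1)$ to the targets, and the $m$ outside nodes have distances $(2,2)$.

For each of these nodes, let $\delta$ be its distance along the alternating links to the nearest path end, with $\delta=\infty$ on the cycle. Both paths have at least $2L$ links. Thus the multiset of pairs (membership in $K$, $\min(\delta,j)$) is the same in both networks for every $j\le L$.

Inside $K$, a non-target node sees all the other colors of $K$. Induction on $j$ now shows that its color, and that of an outside node, is the same function of this pair in both networks. The target colors also agree, so the codes are equal. ∎

### Proof of Theorem 4

Uniform integrability has two consequences. First, $|E(G_n)|/n$ is uniformly integrable, and the expected number of comparisons is $\Theta(n^3)$. Second, any random node set of sufficiently small expected density has arbitrarily small expected total degree, relative to $n$.

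Iterating the second fact gives the following. For fixed $r$ and $\varepsilon>0$, there is $\Delta$ such that the nodes within distance $r$ of a node of degree greater than $\Delta$ have expected total degree at most $\varepsilon n$.

**Part 1.** Suppose that, along a subsequence, $\Omega(n)$ links lie on $\ell$-cycles in expectation. For some fixed $\Delta$, the same holds for cycles whose nodes have degree at most $\Delta$.

Choose one such cycle for each such link. With probability at least $\rho^{\ell-1}(1-\rho)^{\ell\Delta}$, the link is hidden and the rest of the cycle is a component of $H$.

Call a pair *closing* if it consists of the ends of an $\ell$-node path component of $H$. There are at most $n$ closing pairs. The number $M$ of hidden closing links satisfies $\mathbb EM=\Omega(n)$.

Since $\ell\ge2h+3$, the enclosing subgraph of a closing pair consists of two disjoint paths of length $h$, each starting at a target. The same is true for two ends of different such components. At least $\binom M2-|E(G_n)|$ pairs of the latter kind are non-links. An $h$-hop predictor ties all of them with all closing pairs.

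Modify the predictor by giving the closing pairs the highest score. This can hurt only comparisons whose non-link is closing. The expected gain is therefore at least
$$\frac12\,\mathbb E\Big[M\Big(\binom M2-|E(G_n)|\Big)\Big]-n\,\mathbb E|E(G_n)|=\Omega(n^3),$$
by Jensen's inequality and $M\le n$. This contradicts asymptotic optimality.

**Part 2.** By part 1, the expected number of nodes on five-cycles is $o(n)$, and so is their expected total degree. By the degree estimate above, only $o(n^2)$ pairs are within distance three in expectation.

Uniform integrability then allows us to discard, at an expected cost of $o(n^3)$, every comparison that involves a node on a five-cycle or a non-link whose ends are within distance three.

The $(1,2,2)$-code reveals whether the enclosing subgraph is connected. If it is, assign the highest score. This is correct in every remaining comparison.

If it is disconnected, it is determined by $H[N(u)]$ and $H[N(v)]$. In the remaining comparisons, neither of these graphs contains a path on four nodes, since that would create a five-cycle. Their components are therefore isolated nodes, stars and triangles.

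Degrees and neighbor degrees determine the number of components of each kind, so two rounds identify the enclosing subgraph. Assign it the score of the original predictor. The AUC decreases by at most $o(1)$. ∎

### Proof of Theorem 5

**Step 1: averaging the encoder.** Let $W\in[0,1]^{m\times m}$ be symmetric, and fix $u,v\in[m]$. Let $w(y,\mu)$ be the probability that independent Bernoulli variables with means $W_{uy},W_{vy}$ take the value $\mu\in\{0,1\}^2$. Starting from the one-hot vectors $\bar z^0(x,\lambda)$ of $\lambda$, define
$$\bar z^{l+1}(x,\lambda)=U_l\Big(\bar z^l(x,\lambda),\frac1m\sum_{y,\mu}W_{xy}\,w(y,\mu)\,\bar z^l(y,\mu)\Big),$$
$$\bar\Phi(W;u,v)=R\Big(\frac1m\sum_{y,\mu}w(y,\mu)\,\bar z^L(y,\mu)\Big).$$
All states and aggregates, in both recursions, lie in fixed compact sets. The maps $U_l$ and $R$ are Lipschitz there.

Take $m=n$, and let $H$ have independent links with probabilities $W$. For fixed $x$, the terms $A_{xy}\bar z^l(y,\lambda(y))$ with $y\notin\{u,v,x\}$ are independent and bounded. Hoeffding's inequality, a union bound and induction on $l$ give
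$$\max_x\|z^l(x)-\bar z^l(x,\lambda(x))\|\to0$$
in probability. The same argument applies to the readout. Hence $\mathbb E\Phi=\bar\Phi(W;u,v)+o(1)$, uniformly in $W$ and $u\ne v$.

**Step 2: the averaged encoder is a gradient.** Let $f_n$ be the energy of $P_n$, and put $\mathcal F_n(W)=n^{-2}\mathbb Ef_n(H)$. Its derivative in $W_{uv}$ is $n^{-2}$ times the expected Bayes score. With $W_t=(1-t)W+tW'$, step 1 gives, uniformly,
$$\mathcal F_n(W')-\mathcal F_n(W)=\frac1{2n^2}\sum_{u,v}(W'-W)_{uv}\int_0^1\bar\Phi(W_t;u,v)\,dt+o(1).\tag{6}$$
Define
$$g_W(t)=\frac1{2m^2}\sum_{u,v}W_{uv}\bar\Phi(tW;u,v),\qquad\Psi(W)=\int_0^1g_W(t)\,dt.$$
Applying (6) from the zero matrix gives $\mathcal F_n=\Psi+o(1)$.

Both $\Psi$ and the main term of (6) are unchanged when each index is replaced by equally many copies. Letting the number of copies tend to infinity removes the error. Thus, for every $m$ and $u\ne v$,
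$$\frac{\partial\Psi}{\partial W_{uv}}=\frac{\bar\Phi(W;u,v)+\bar\Phi(W;v,u)}{2m^2}.\tag{7}$$

**Step 3: the Taylor coefficients are admissible.** For a graph $Q$ with two nonadjacent roots, let $T(Q;W,u,v)$ be its homomorphism density with the roots sent to $u,v$. Call $Q$ *good* if deleting its roots leaves a forest.

The degree-$j$ Taylor term of $\bar\Phi$ at $W=0$ is a combination, independent of $m$, of densities of good graphs with $j$ links. To see this, induct on the layers. The terms of $\bar z^l(x,\lambda)$ are densities of trees rooted at $x$ whose other nodes may be linked to $u,v$. Products glue such trees at $x$. Aggregation adds a new root and, through $w$, at most one link from the old root to each target. Pooling and readout then produce forests.

It follows that the coefficient of $t^j$ in $g_W(t)$ has the form $\sum_F\beta_FT(F;W)$, where $T(F;W)$ is the unrooted density and $F$ ranges over motifs with $j+1$ links. The corresponding homogeneous term of $\Psi$ is this sum divided by $j+1$.

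The derivative of $T(F;W)$ in $W_{uv}$ is $m^{-2}$ times the sum, over ordered links $(a,b)$, of the densities of $F-ab$ rooted at $a,b$.

Densities of distinct rooted graphs with $j$ links and no isolated non-root nodes are linearly independent for large $m$. Indeed, in any nontrivial combination, choose a graph with the most nodes. The monomial of an injective copy of it occurs in no other term.

Comparing terms in (7) now shows that $\beta_F\ne0$ only if every rooted graph $F-ab$ is good. Thus $F$ is admissible.

**Step 4: analytic continuation.** The maps $U_l$ and $R$ extend holomorphically to neighborhoods of the compact sets in step 1. A complex change of size $\delta$ in $t$ changes all weights by $O(\delta)$ and, by induction, all states by $O(\delta)$. Hence the functions $g_W$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$.

Let $A_n,A_n'$ be the adjacency matrices of $H_n,H_n'$. By step 3 and the hypothesis, every Taylor coefficient of $g_{A_n}-g_{A_n'}$ at zero tends to zero. Montel's theorem and the identity theorem imply uniform convergence to zero on $[0,1]$. Therefore
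$$n^{-2}\big(f_n(H_n)-f_n(H_n')\big)=\Psi(A_n)-\Psi(A_n')+o(1)=o(1).\qquad∎$$
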